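# The Exact Price of Truncation in Newton-type Distributed Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approximate Newton-type distributed learning, the master uses its own loss as a preconditioner. We ask how fast such methods can converge when the other machines evaluate values and gradients only at sparse points. Suppose the losses are convex, and the pooled loss has an $s$-sparse minimizer and condition number $\kappa$ relative to the master's loss. For every fixed number of rounds and every fixed truncation level $k\ge s$, we determine the minimax error exactly as the dimension $d$ tends to infinity. If $\kappa<2$, the optimal contraction per round is $\kappa-1$, and a new max–min truncation attains it with $k=s$. If $\kappa>2$, no method gains a constant factor over its first round in the worst case until it has broadcast $\Omega(d)$ coordinates. The upper bound needs no restricted eigenvalue, smoothness or support stability condition. For convex Lipschitz losses with bounded predictions and a sparse stationary population minimizer, it gives the centralized excess risk bound in logarithmically many rounds, on up to about $n/(s\log d)$ machines with $n$ samples each. The master's computation is unrestricted, and the uplink is not compressed.

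## I. Introduction

Let $m$ machines each hold $n$ observations, and put $N=mn$. Machine $j$ has a convex loss $\mathcal L_j$, typically
$$\mathcal L_j(\theta)=\frac1n\sum_{i=1}^n l(y_{ji},\langle x_{ji},\theta\rangle).$$
The goal is to minimize $\mathcal L=\frac1m\sum_j\mathcal L_j$ when the target $\theta^*\in\mathbb R^d$ has $s\ll d$ nonzero entries. Approximate Newton-type methods [2]–[4] let the master, machine 1, combine the pooled gradient with the curvature of $\mathcal L_1$. Their speed depends on how well $\mathcal L_1$ resembles $\mathcal L$. If $\mathcal L-\mu\mathcal L_1$ and $L\mathcal L_1-\mathcal L$ are convex, we call $\kappa=L/\mu$ the *relative condition number*. It can be close to one even when both losses are arbitrarily ill-conditioned.

Ren and Haupt [1] proposed truncating the messages of these methods. They argued that the Newton-type step permits a truncation level $k=O(s)$, whereas first-order thresholding needs $k$ to grow with the ordinary condition number. Their analysis assumes that the supports of the iterates stabilize. It also uses restricted strong convexity, a bounded third derivative and $n\gtrsim s^2\log d$. This leaves open whether similarity of the losses is itself enough to make truncation safe.

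We answer this question exactly. Let $\theta^*$ minimize $\mathcal L$, and let $\Delta$ bound its initial Bregman divergence. Among all methods that evaluate values and gradients at $k$-sparse points, for any fixed $k\ge s$, the minimax error after $H$ rounds tends to
$$(L-\mu)\,\Delta\,\min\{1,\kappa-1\}^{H-1}\tag{1}$$
as $d\to\infty$. With dense iterates, the error is at most $(L-\mu)\Delta(1-1/\kappa)^{H-1}$ for every $\kappa$ [7]. Truncation therefore creates a phase transition at $\kappa=2$. Below it, $k=s$ already gives the optimal linear rate. Above it, no truncation level independent of $d$ guarantees convergence at a rate independent of $d$. We also obtain the exact value when $\theta^*$ is only an approximate minimizer, as it is in statistical problems.

**Notations.** We write $[d]=\{1,\dots,d\}$, $t_+=\max\{t,0\}$, and $e_i$ for the coordinate vectors. A vector is $k$-sparse if it has at most $k$ nonzero entries. For a convex function $f$,
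$$D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle ,$$
where $\nabla f$ is a fixed choice of subgradient if $f$ is not differentiable. We abbreviate $D=D_{\mathcal L_1}$. The letter $C$ denotes absolute constants, and $C_R,c_R$ denote positive constants depending only on $R$.

### A. Related work

The Newton-type step is due to Shamir et al. [2]. Wang et al. [3] and Jordan et al. [4] developed it for sparse estimation. Hendrikx et al. [5] analyzed it through the relative smoothness of Bauschke et al. [6] and Lu et al. [7], and we use the same notion of similarity. Dragomir et al. [8] proved optimal lower bounds for dense Bregman methods without relative strong convexity. From them we take the idea that hard instances should be nearly nonsmooth. Our construction is different.

Apart from [1], the closest algorithm is that of Liu et al. [9], which minimizes the Newton-type surrogate under a sparsity constraint and is analyzed under restricted strong convexity. Bolte et al. [10] treat Bregman steps with nonconvex constraints and prove convergence to critical points. Our step instead has a max–min form, reminiscent of the estimator of Audibert and Catoni [11].

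In Euclidean geometry, a larger $k$ compensates for any condition number. Jain et al. [12] need $k/s$ quadratic in it. Liu and Barber [13] and Axiotis and Sviridenko [14] need $k/s$ linear in it, and Lin et al. [15] give a conditional computational barrier to polynomial improvements. Formula (1) shows that no such rule exists for the relative condition number.

Braverman et al. [16] showed that centralized accuracy requires communication nearly linear in $d$, already for sparse Gaussian means. We therefore truncate only the broadcasts. Our lower bound allows full gradients on the uplink, so it also covers two-way truncation.

## II. Algorithm

Fix a set $\Theta$ of $s$-sparse vectors that contains $0$. After receiving the values and gradients at $\theta^h$, the master forms the usual surrogate
$$U_h(v)=\mathcal L(\theta^h)+\langle\nabla\mathcal L(\theta^h),v-\theta^h\rangle+L\,D(v,\theta^h).\tag{2}$$

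The obvious update minimizes $U_h$ over $\Theta$. When $\theta^*\in\Theta$ minimizes $\mathcal L$, this gives
$$D(\theta^{h+1},\theta^*)\le(\kappa-1)D(\theta^*,\theta^h).$$
The arguments of $D$ appear in opposite orders, so the bound cannot be iterated. Indeed, this update can stall for every $\kappa>1$. Take $\Theta=\{0,1\}\subset\mathbb R$, $\mathcal L_1(t)=e^{T(1-t)}+Tt$ and $\mathcal L=\mu\mathcal L_1$. The minimizer is $1$, but $U_0(1)>U_0(0)$ at $\theta^0=0$ once $(\kappa-1)(T-1)\ge1$.

We score each candidate $u$ differently:
$$\Psi_h(u)=\inf_{v\in\Theta}\big\{U_h(v)-\mu D(v,u)\big\}.\tag{3}$$
This is the largest $c$ for which $c+\mu D(\cdot,u)$ lies below the surrogate on $\Theta$. The master broadcasts the candidate with the *highest* score. The surrogate is minimized only at the end.

> **Algorithm 1: Max–min Truncation**
>
> **Input:** $\Theta$, constants $0<\mu<L$, number of rounds $H$, tolerance $\tau>0$. Set $\theta^0=0$.
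>
> **For** $h=0,\dots,H-1$:
>
> - *Master:* broadcast the nonzero entries of $\theta^h$.
> - *Local machines:* return $\mathcal L_j(\theta^h)$ and $\nabla\mathcal L_j(\theta^h)$.
> - *Master:* choose $\theta^{h+1}\in\Theta$ that maximizes $\Psi_h$ to within $\tau$.
>
> **Output:** $\hat\theta\in\Theta$ that minimizes $\min_{h<H}U_h$ to within $\tau$.

The master's subproblems are nonconvex, and we do not claim a polynomial running time. Even for a least squares loss $\mathcal L=\mathcal L_1$, finding an $s$-sparse near-minimizer is NP-hard [17].

## III. Theoretical Analysis

### A. Main Theorems

**Assumption 1 (similarity).** There is $\eta\ge0$ such that, for all $u,v\in\Theta$,
$$\mu D(u,v)-\eta\le D_{\mathcal L}(u,v)\le L\,D(u,v)+\eta .$$

**Assumption 2 (sparse target).** There are $\theta^*\in\Theta$, $\Delta>0$ and $\zeta\ge0$ such that $D(\theta^*,0)\le\Delta$ and, for all $v\in\Theta$,
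$$\mathcal L(v)\ge\mathcal L(\theta^*)+\mu D(v,\theta^*)-\zeta .\tag{4}$$

Under Assumption 1, inequality (4) holds with
$$\zeta=\eta+\sup_{v\in\Theta}\langle\nabla\mathcal L(\theta^*),\theta^*-v\rangle .$$
Thus $\zeta$ measures how far $\theta^*$ is from stationarity.

Put $q=\kappa-1$. For $z\ge0$, define
$$r_0=\mu\Delta,\qquad r_{h+1}=q\,r_h+z,\qquad E_H(z)=q\min\{r_0,r_{H-1}\}.\tag{5}$$
The sequence $(r_h)$ is monotone, so $E_H(z)=q\min_{h<H}r_h$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mu D(\theta^*,\theta^{h+1})\le q\,\mu D(\theta^*,\theta^h)+\zeta+2\eta+\tau$$
*for every $h<H$, and*
$$\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le E_H(\zeta+2\eta+\tau)+2\eta+\tau .$$

We next show that this bound cannot be improved when $\eta=0$. A *$k$-truncated method* knows $\mathcal L_1$ and all the parameters. In each round it chooses a $k$-sparse point, adaptively and possibly at random, and receives the value and full gradient of every local loss there. Its output may be any vector in $\mathbb R^d$. The algorithm of [1] is of this type.

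Let $\mathcal F$ consist of all convex differentiable losses $\mathcal L_1,\dots,\mathcal L_m$, together with an $s$-sparse $\theta^*$, such that:

- $\mathcal L-\mu\mathcal L_1$ and $L\mathcal L_1-\mathcal L$ are convex on $\mathbb R^d$;
- $D(\theta^*,0)\le\Delta$, and (4) holds for all $v\in\mathbb R^d$.

For $\zeta=0$, the last condition says exactly that $\theta^*$ minimizes $\mathcal L$. Define
$$\mathcal M_{k,H}=\inf\ \sup_{\mathcal F}\ \mathbb E\big[\mathcal L(\hat\theta)-\mathcal L(\theta^*)\big],$$
where the infimum is over $k$-truncated methods with $H$ rounds. We take $m\ge2$ and $\mu\ge1/m$. The latter loses nothing, since $\mathcal L-\mathcal L_1/m$ is always convex.

**Theorem 2.** *Let $k\ge s\ge1$, $H\ge1$ and $\kappa>1$. Set*
$$B=\begin{cases}d,&\text{if }\ \zeta>(2-\kappa)\mu\Delta,\\ \lfloor d^{1/(H+1)}\rfloor,&\text{otherwise.}\end{cases}$$
*If $B>kH+1$, then*
$$\Big(1-\frac{kH+1}{B}\Big)E_H(\zeta)\le\mathcal M_{k,H}\le E_H(\zeta).$$

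Taking $\zeta=0$ gives the result announced in the introduction.

**Corollary 1.** *Let $\zeta=0$. For fixed $k\ge s$ and $H$, the value $\mathcal M_{k,H}$ converges to (1) as $d\to\infty$. If $\kappa>2$ and $0<\epsilon<1$, a $k$-truncated method with worst-case error below $(1-\epsilon)(L-\mu)\Delta$ must have $kH+1>\epsilon d$.*

**Remark 1.** For $\kappa<2$ and $\zeta\le(2-\kappa)\mu\Delta$, the value $E_H(\zeta)$ tends to $\zeta(\kappa-1)/(2-\kappa)$ as $H\to\infty$. So the amplification of noise near the threshold is also unavoidable. For larger $\zeta$, one round is already minimax optimal as $d\to\infty$, however close $\kappa$ is to one. Some condition like (4) is therefore necessary.

**Remark 2.** The proof of Theorem 1 never uses sparsity. It applies equally to low-rank, group-sparse or quantized parameter sets.

### B. Lipschitz Losses without Curvature

For i.i.d. data, Assumption 1 holds with a small $\eta$ under very weak conditions. Write $\mathcal R(\theta)=\mathbb E\,l(y,\langle x,\theta\rangle)$, assumed finite. For $d\ge2$ and $\delta\in(0,1)$, put
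$$\Lambda=s\log(2dn)+\log(1/\delta).$$
We assume the usual measurability conditions for suprema.

**Corollary 2.** *Let the observations be i.i.d., with covariates in a known bounded set $\mathcal X$. Let $l(y,\cdot)$ be convex and 1-Lipschitz, and compute gradients with its right derivative $l'$. Let $\Theta$ be the set of $s$-sparse $\theta$ with $\sup_{x\in\mathcal X}|\langle x,\theta\rangle|\le R$. Suppose that $\theta^*\in\Theta$ satisfies*
$$\mathbb E[l'(y,\langle x,\theta^*\rangle)\,x]=0 .$$
*Run Algorithm 1 with $\mu=4/5$, $L=6/5$ and $\tau\le R/n$. With probability at least $1-\delta$,*
$$\mathcal R(\hat\theta)-\mathcal R(\theta^*)\le CR\Big(2^{-H}+\sqrt{\frac{\Lambda}{mn}}+\frac\Lambda n\Big).$$

**Remark 3.** The stationarity condition holds whenever $\theta^*$ minimizes $\mathcal R$ over $\mathbb R^d$ and $\mathcal R$ is differentiable there. For $m\le n/\Lambda$, after $O(\log n)$ rounds we obtain the bound $CR\sqrt{\Lambda/N}$ of centralized empirical risk minimization. This covers the hinge, quantile and logistic losses. No margin, density or eigenvalue condition is needed. Distributed quantile regression results such as [18] obtain faster rates, but use density and eigenvalue conditions.

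### C. Sparse Linear and Logistic Regression

For the two models considered in [1], with Gaussian design, the term $\Lambda/n$ disappears. Write $\|v\|_\Sigma^2=v^\top\Sigma v$.

**Corollary 3.** *Let the observations be i.i.d. with $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is arbitrary. Let $\theta^*$ be $s$-sparse with $\|\theta^*\|_\Sigma\le R$. Consider either the linear model with independent standard normal noise and squared loss, or the logistic model with logistic loss. Let $\Theta$ be the set of $s$-sparse $\theta$ with $\frac1n\sum_i\langle x_{1i},\theta\rangle^2\le4R^2$. Run Algorithm 1 with $\mu=4/5$, $L=6/5$ and $\tau\le1/N$. If $n\ge C_R\Lambda$, then for every $m$, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta^*\|_\Sigma^2\le C_R\Big(2^{-H}+\frac{\Lambda}{mn}\Big).$$

The local sample size is linear in $s$, and $\Sigma$ may be singular. In this setting $D$ is symmetric up to constants, so the full strength of Theorem 1 is not needed.

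## IV. Proofs

### A. Proof of Theorem 1

By (2), $U_h(v)-\mathcal L(v)=LD(v,\theta^h)-D_{\mathcal L}(v,\theta^h)$. Assumption 1 therefore gives, for $v\in\Theta$,
$$-\eta\le U_h(v)-\mathcal L(v)\le(L-\mu)D(v,\theta^h)+\eta .\tag{6}$$
The left inequality and (4) imply
$$\Psi_h(\theta^*)\ge\mathcal L(\theta^*)-\zeta-\eta .$$
They also show that $U_h$ is bounded below on $\Theta$. Since $\Psi_h\le U_h(0)$, both approximate optimizers in the algorithm exist.

Take $v=\theta^*$ in (3) with $u=\theta^{h+1}$. Then
$$U_h(\theta^*)-\mu D(\theta^*,\theta^{h+1})\ge\Psi_h(\theta^{h+1})\ge\Psi_h(\theta^*)-\tau\ge\mathcal L(\theta^*)-\zeta-\eta-\tau .$$
The right inequality of (6) now gives the first claim. Hence $\mu D(\theta^*,\theta^h)\le r_h$, with $z=\zeta+2\eta+\tau$ in (5).

Using (6) twice more,
$$\mathcal L(\hat\theta)\le\min_{h<H}U_h(\theta^*)+\eta+\tau\le\mathcal L(\theta^*)+q\min_{h<H}r_h+2\eta+\tau .\qquad\blacksquare$$

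### B. Proof of Theorem 2

For the upper bound, apply Theorem 1 with $\Theta$ the set of all $s$-sparse vectors, and let $\tau\to0$.

For the lower bound, we construct one master loss and a family of pooled losses $\mathcal L^a$ with targets $\theta^*=e_a$. On the simplex, $\mathcal L^a$ is nearly a linear function that is smallest at $e_a$. Thin layers of curvature along the faces conceal its coefficients from sparse queries.

**Step 1: weights.** Fix $\beta<1$ close to one. Put $\bar q=\beta q$ and $\bar\zeta=\beta\zeta$, and define
$$\bar r_0=\beta\mu\Delta,\qquad \bar r_{h+1}=\bar q\,\bar r_h+\bar\zeta .$$
Let $\omega>0$ be small and put $\gamma=\frac{L+\mu}2\sqrt\omega$. Below, $o(1)$ refers to $\omega\to0$ with all other parameters fixed, and is uniform in the argument of any function.

A *pair* is $(i,j)$ with $i\in[d]$, $j\in\{0\}\cup[d]$ and $j\ne i$. For each $a\in[d]$ we define a vector $b$ with $b_a=-\gamma$, and we call certain pairs *masked*. We also define numbers $\rho_{ij}$ that do not depend on $a$.

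*Flat case: $\zeta>(2-\kappa)\mu\Delta$.* For $\beta$ close to one we have $\bar r_1>\bar r_0$. Set
$$\rho_{ij}=\bar r_0,\qquad b_i=\bar q\,\bar r_0\quad(i\ne a).$$
A pair is masked if $j\ne a$.

*Tree case: $\zeta\le(2-\kappa)\mu\Delta$.* Now $(\bar r_h)$ is strictly decreasing. We may assume $d=B^{H+1}$, since the losses can ignore further coordinates. Identify $[d]$ with the words of length $H+1$ over $B$ letters. Let $\lambda(i,j)$ be the length of the longest common prefix, with $\lambda(i,0)=\lambda(0,i)=0$. Set
$$\rho_{ij}=\bar r_{\lambda(i,j)},\qquad b_i=\bar r_{\lambda(i,a)}-\bar\zeta\quad(i\ne a).$$
A pair is masked if $\lambda(i,a)>\lambda(j,a)$.

In both cases, no pair with $j=a$ is masked. Define
$$W_{ij}=\begin{cases}\rho_{ij}+b_i-b_a,&(i,j)\text{ masked},\\ \max\{\rho_{ia},b_i\},&j=a,\\ \rho_{ij},&\text{otherwise.}\end{cases}$$

A masked pair satisfies $\rho_{ij}=\rho_{aj}$ and $b_i\le\bar q\rho_{ij}$. This is immediate in the flat case. In the tree case it follows from $\lambda(i,j)=\lambda(j,a)$ and, for $i\neq a$, from $b_i=\bar q\,\bar r_{\lambda(i,a)-1}$. Since $1+\bar q<\kappa$, for small $\omega$ we obtain
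$$\rho_{ij}\le W_{ij}\le\kappa\rho_{ij},\qquad 0\le W_{ia}-b_i\le\bar\zeta,\tag{7}$$
$$W_{ij}-b_i=\rho_{aj}+\gamma\quad\text{for masked pairs.}\tag{8}$$
Moreover,
$$b_{\min}:=\min_{i\ne a}b_i=\bar q\min\{\bar r_0,\bar r_{H-1}\}>0 .$$

**Step 2: losses.** Let
$$\chi(t)=\max_{0\le p\le1}\big(pt-\omega p^2/2\big)$$
be the Huberized hinge. It satisfies $t_+-\omega/2\le\chi(t)\le t_+$ and $\chi'(t)=\min\{1,t_+/\omega\}$.

For $j\in[d]$, let $\sigma_j$ be the translate to $e_j$ of one smooth radial bump with values in $[0,1]$. Choose the bump to equal $1$ near its center and to vanish beyond distance $1/2$. The supports of the $\sigma_j$ are disjoint, so $\sigma_0=1-\sum_{j\ge1}\sigma_j$ also takes values in $[0,1]$. Define
$$T_{ij}(\theta)=\chi\big(\omega\sigma_j(\theta)-\theta_i\big),$$
$$P(\theta)=\chi\Big(1-\sum_i\theta_i\Big)+\chi\Big(\sum_i\theta_i-1\Big)+\sum_i\chi(-\theta_i).$$
The function $P$ is convex and nonnegative. It is within $o(1)$ of
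$$P_0(\theta)=\Big|1-\sum_i\theta_i\Big|+\sum_i(-\theta_i)_+ .$$
Fix $M$, independent of $\omega$ and $a$, with $(L-\mu)M\ge\bar\zeta$ and $LM\ge\max_i b_i$. Set
$$\mathcal L_1=\frac{\sqrt\omega}2\|\theta\|_2^2+MP+\frac1\mu\sum_{(i,j)}\rho_{ij}T_{ij},$$
$$\mathcal L^a=\frac\gamma2\|\theta\|_2^2+LMP+\sum_{(i,j)}W_{ij}T_{ij}+\langle b,\theta\rangle .$$
Give every other machine the loss $(m\mathcal L^a-\mathcal L_1)/(m-1)$. The pooled loss is then $\mathcal L^a$, and the replies carry exactly the information in $\mathcal L^a$ and $\nabla\mathcal L^a$.

**Step 3: the instances belong to $\mathcal F$.** The Hessians of the $\sigma_j$ are bounded by some constant $K$. The maximum formula for $\chi$ shows that $T_{ij}+\frac{K\omega}2\|\theta\|_2^2$ is convex. By (7), each of
$$\mathcal L_1,\qquad \mathcal L^a-\mu\mathcal L_1-(L-\mu)MP,\qquad L\mathcal L_1-\mathcal L^a\tag{9}$$
contains the $T_{ij}$ with bounded nonnegative coefficients. Each also contains $\|\theta\|_2^2$ with a positive coefficient of order $\sqrt\omega$, and its remaining terms are convex. So all three are convex for small $\omega$. This proves similarity. Since $\mu\ge1/m$, it also proves that all local losses are convex.

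The $\sigma_j$ are constant near $0$ and near $e_a$. Hence
$$\nabla T_{ij}(0)=-e_i\mathbf 1\{j=0\},\qquad \nabla T_{ij}(e_a)=-e_i\mathbf 1\{j=a\},$$
and $T_{ij}=o(1)$ at both points. Also $P(e_a)=0$, $\nabla P(e_a)=0$ and $D_P(e_a,0)=\omega/2$. It follows that
$$D(e_a,0)=\rho_{a0}/\mu+o(1)=\beta\Delta+o(1)\le\Delta ,$$
$$\mathcal L^a(e_a)=o(1),\qquad \nabla\mathcal L^a(e_a)=-\sum_{i\ne a}(W_{ia}-b_i)\,e_i .$$
To check (4), use (7), the convexity of the middle function in (9), and the inequality $\sum_i(v_i)_+\le1+P_0(v)$. For every $v\in\mathbb R^d$,
$$\begin{aligned}\mathcal L^a(v)-\mathcal L^a(e_a)-\mu D(v,e_a)&\ge\langle\nabla\mathcal L^a(e_a),v-e_a\rangle+(L-\mu)MP(v)\\&\ge-\bar\zeta\,\big(1+P_0(v)-P(v)\big)\ \ge\ -\zeta .\end{aligned}$$

**Step 4: a sparse query reveals little.** Call $V\subseteq[d]$ a *cell* in the following situations. In the flat case, any nonempty set is a cell. In the tree case, a cell is the set of words with a given prefix of length between $1$ and $H$.

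*Claim. If $\theta$ vanishes on a cell $V$, then $\mathcal L^a(\theta)$ and $\nabla\mathcal L^a(\theta)$ are the same for all $a\in V$.*

Fix $a,i\in V$. For $j\in V$, the bump $\sigma_j$ vanishes near $\theta$. For $j\in[d]\setminus V$, radial symmetry and $\theta_i=0$ give $\partial_i\sigma_j(\theta)=0$. Hence $\partial_i\sigma_0(\theta)=0$ too. Therefore
$$\partial_iT_{ij}(\theta)=-\sigma_j(\theta),\qquad \partial_iT_{i'j}(\theta)=0\quad(i'\ne i).$$
Every pair $(i,j)$ with $j\notin V$ is masked, including $j=0$, and the corresponding $\sigma_j(\theta)$ sum to one. By (8),
$$\partial_i\mathcal L^a(\theta)=LM\,\partial_iP(\theta)-\sum_{j\notin V}\sigma_j(\theta)(\rho_{aj}+\gamma).$$
This does not depend on $i\in V$.

Now let $a'\in V$. There is a permutation $\pi$ that sends $a$ to $a'$, fixes every index outside $V$, and preserves $\lambda$ in the tree case. By construction, $\mathcal L^{a'}(\pi v)=\mathcal L^a(v)$ for all $v$. Since $\pi\theta=\theta$, the values at $\theta$ agree, and $\nabla\mathcal L^{a'}(\theta)=\pi\nabla\mathcal L^a(\theta)$. The gradient is constant on $V$, so $\pi$ leaves it unchanged. This proves the claim.

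**Step 5: the error.** For any $\theta$, put $p=\sum_i(\theta_i)_+$. We have
$$T_{ij}\ge0,\qquad \tfrac\gamma2\theta_a^2-\gamma\theta_a\ge-\tfrac\gamma2,\qquad \Big|1-\sum_i\theta_i\Big|\ge(1-p)_+ .$$
Since $LM\ge\max_ib_i$, these give
$$\mathcal L^a(\theta)-\mathcal L^a(e_a)\ge b_{\min}\big[p-(\theta_a)_++(1-p)_+\big]-o(1).\tag{10}$$
The bracket is nonnegative. Its sum over $a$ in any set $V$ is at least $|V|-1$.

Fix the random seed of the method.

In the flat case, start from $V=[d]$ and remove the support of each successive query. By Step 4 and induction, all remaining indices produce the same transcript, and hence the same output. At least $d-kH$ indices remain. By (10), the error averaged over $a\in[d]$ is at least
$$b_{\min}\Big(1-\frac{kH+1}d\Big)-o(1).$$

In the tree case, call the empty prefix *alive*. Suppose that all words with an alive prefix of length $h-1$ produce the same first $h-1$ replies. They then lead to the same $h$-th query. Its support misses the cells of at least $B-k$ one-letter extensions, which we call alive. By Step 4, the words in each such cell also share the $h$-th reply.

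Thus there are at least $(B-k)^H$ alive prefixes of length $H$. Each has $B$ words with a common output. By (10), the average error is at least
$$b_{\min}\Big(1-\frac kB\Big)^H\Big(1-\frac1B\Big)-o(1)\ \ge\ b_{\min}\Big(1-\frac{kH+1}B\Big)-o(1).$$

The instances do not depend on the seed, so we may average over it. Finally let $\omega\to0$ and then $\beta\to1$. Since $b_{\min}\to E_H(\zeta)$, the theorem follows. $\blacksquare$

**Remark 4.** If queries are restricted to $\{\theta\ge0:\sum_i\theta_i\le1\}$, the proof also works with $\sigma_j(\theta)=\theta_j$ for $j\ge1$. Apart from $o(1)$ terms, there are two changes. In Step 3, $\nabla\mathcal L^a(e_a)$ gains the term $\omega\sum_iW_{ia}\,e_a$, which we cancel by lowering $b_a$. In Step 4, all partial derivatives on $V$ gain one common term. Every $T_{ij}$ is now a Huberized hinge of an affine function. So on this domain the obstruction already occurs for ridge-regularized linear models, in which the machines differ only in their weights and in a linear term.

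### C. Proof of Corollary 2

For $u,v\in\Theta$, define
$$G_{u,v}(x,y)=l(y,\langle x,u\rangle)-l(y,\langle x,v\rangle)-l'(y,\langle x,v\rangle)\langle x,u-v\rangle\in[0,4R].$$
Its average over the master's sample is $D(u,v)$. Its average over the pooled sample is $D_{\mathcal L}(u,v)$.

We use the relative deviation inequality of Pollard and Haussler [19]. Let a class of $[0,A]$-valued functions have, on any $2t$ points, an empirical $L_1$ cover of radius $\alpha\nu/8$ and size at most $\mathcal N$. Let $\hat{\mathbb E}_t$ denote the average over $t$ i.i.d. points. Then, except with probability $4\mathcal N e^{-\alpha^2\nu t/(16A)}$, every function $G$ in the class satisfies
$$|\hat{\mathbb E}_tG-\mathbb EG|\le\alpha\,(\nu+\hat{\mathbb E}_tG+\mathbb EG).\tag{11}$$

To bound $\mathcal N$, fix $2t$ points. For each point, cut $[-R,R]$ into $O(t)$ intervals of length at most $R/t$, on each of which the monotone function $l'(y_i,\cdot)$ varies by at most $1/t$. The endpoints define $O(t^2)$ hyperplanes. These divide each $s$-dimensional coordinate subspace into at most $(Ct^2)^s$ faces. Moving $u$ and $v$ within their faces changes each value of $G_{u,v}$ by at most $CR/t$. Hence $\log\mathcal N\le Cs\log(2dt)$ at radius $CR/t$.

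Apply (11) for $t=n$ and $t=N$, with $\alpha=1/25$ and $\nu=CR\Lambda/n$. Since $\log(2dt)/t$ decreases in $t$, both conclusions hold together with probability at least $1-\delta/2$. As $(26/24)^2<6/5$, Assumption 1 then holds with $\eta\le CR\Lambda/n$.

Next let
$$\xi=\sup_{v\in\Theta}|\langle\nabla\mathcal L(\theta^*),v-\theta^*\rangle|\le2\sup_{v\in\Theta}|\langle\nabla\mathcal L(\theta^*),v\rangle| .$$
On each $s$-dimensional coordinate subspace, $\Theta$ is the ball of radius $R$ of a seminorm, and the linear functional vanishes on the null space of that seminorm. The supremum over the ball is thus at most twice the maximum over an $R/2$-net of size $5^s$. At each net point, the functional is an average of $N$ independent centered variables bounded by $R$. Hoeffding's inequality and a union bound give $\xi\le CR\sqrt{\Lambda/N}$ with probability at least $1-\delta/2$.

Assumption 2 now holds with $\Delta=4R$ and $\zeta=\eta+\xi$. Since $q=1/2$, Theorem 1 gives
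$$\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le C\,(R2^{-H}+\xi+\eta+\tau).$$
Finally, stationarity of $\theta^*$ and (11) yield
$$\mathcal R(\hat\theta)-\mathcal R(\theta^*)=\mathbb EG_{\hat\theta,\theta^*}\le2D_{\mathcal L}(\hat\theta,\theta^*)+\nu\le2\big(\mathcal L(\hat\theta)-\mathcal L(\theta^*)+\xi\big)+\nu .\qquad\blacksquare$$

### D. Proof of Corollary 3

In both models, $l(y,t)=\psi(t)-yt$ up to a term free of $t$, where $0<\psi''\le1$ and $|\psi'''|\le1$. Let $\theta$ and $v$ be supported on a common set $J$ of at most $2s$ indices, with $\|\theta\|_\Sigma\le3R$ and $\|v\|_\Sigma=1$. Consider
$$F_{\theta,v}=\psi''(\langle x,\theta\rangle)\langle x,v\rangle^2 .$$
This variable has bounded subexponential norm. Restricting to the event $|\langle x,\theta\rangle|\le9R$ shows that $\mathbb EF_{\theta,v}\ge c_R$.

Whiten $x_J$ to a standard normal vector $z$ of dimension at most $2s$. In these coordinates, $F_{\theta,v}$ is Lipschitz in $(\theta,v)$ with constant $C(1+\|z\|_2^3)$. Let $t\in\{n,N\}$. Since $n\ge C_R\Lambda$, with probability at least $1-\delta/8$ we have $\|z\|_2^2\le Ct$ for all $t$ samples and all $J$. It therefore suffices to control nets of radius $c_Rt^{-3/2}$, whose union has logarithmic size at most $C_Rs\log(2dt)$.

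By Bernstein's inequality, with total probability at least $1-\delta/2$, both empirical averages of every $F_{\theta,v}$ are within a factor $1\pm1/50$ of its mean. Taking $\theta=0$ shows that
$$\theta^*\in\Theta\subseteq\{\theta:\|\theta\|_\Sigma\le3R\}.$$
Integrating the Hessians along segments gives, for $u,v\in\Theta$,
$$0.9\,D(u,v)\le D_{\mathcal L}(u,v)\le1.2\,D(u,v),\qquad c_R\|u-v\|_\Sigma^2\le D(u,v)\le\|u-v\|_\Sigma^2 .$$
Thus Assumption 1 holds with $\eta=0$, and we may take $\Delta=R^2$.

For $\|v\|_\Sigma=1$, the score $\langle\nabla\mathcal L(\theta^*),v\rangle$ is an average of $N$ centered variables with bounded subexponential norm. Bernstein's inequality on $1/2$-nets gives, with probability at least $1-\delta/2$,
$$|\langle\nabla\mathcal L(\theta^*),v\rangle|\le C\sqrt{\Lambda/N}\,\|v\|_\Sigma\quad\text{for all $2s$-sparse }v .$$
Since $\mu=0.8$, inequality (4) holds with
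$$\zeta=\sup_{r\ge0}\big(Cr\sqrt{\Lambda/N}-0.1\,c_Rr^2\big)\le C_R\Lambda/N .$$
For $r=\|\hat\theta-\theta^*\|_\Sigma$, Theorem 1 now gives
$$c_Rr^2-Cr\sqrt{\Lambda/N}\le\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le C_R\,(2^{-H}+\Lambda/N).$$
Solving for $r$ proves the claim. $\blacksquare$

## V. Conclusions

For convex losses with a sparse minimizer, similarity alone makes sparse broadcasts sufficient for dimension-free convergence exactly when the relative condition number is below two. In that range, max–min truncation at level $k=s$ attains the minimax error as $d\to\infty$, including the constant and the dependence on noise.

Three limitations remain. The master's step is not efficient in general. The lower bound concerns machines that return values and gradients, and in the contracting case it requires a dimension exponential in the number of rounds. We also do not know whether the term $\Lambda/n$ in Corollary 2 is necessary.
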